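# Truthful Lotteries for Fair Bus Stop Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bus stop model of Bullinger, Elkind, and Latifian, a planner places $b$ stops along a road, based on the origins and destinations of $n$ travelers. Their algorithm approximates the core within a factor of 2, but travelers can shorten their journeys by lying to it. We ask how much fairness survives if truthful reporting must minimize every traveler's expected travel time. First, we give a truthful polynomial-time lottery, based on least-recently-used paging, that builds at most $b$ stops in expectation and whose every outcome is in the 2-core. A variant never builds more than $b$ stops and guarantees the $(2+O(1/\sqrt b))$-core. Second, we show that 2 is optimal: for $\beta<2$ and large $b$, no truthful lottery with at most $b$ stops in expectation guarantees the $\beta$-core on all instances. Third, deterministic truthful mechanisms that are anonymous and use only the order of the $m$ potential stops can achieve a factor of $O(\log m)$, but no constant factor.

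## 1 Introduction

A transit planner rarely observes the trips that people would like to make, and often has to ask for them. If the planner promises to serve every sufficiently large group, the answers become votes, and travelers have a reason to answer strategically.

Bullinger et al. (2024) formalize such a promise for a single bus line. Each agent is entitled to an equal share of the budget, and no group should be able to do better by spending its share on stops of its own. Their algorithm sorts the endpoints of all trips and builds stops at evenly spaced ranks.

If each agent cared about one point, this would be a percentile mechanism, and lying would be useless. However, a trip has two ends. A commuter who travels to the central station knows that it will get a stop in any case. She can therefore report a fictitious trip between two points next to her home, and be counted there twice. Shifting the ranks at random does not remove this incentive (Example 2.3).

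This leads to our question: *what is the best approximation of the core that a planner can guarantee when trips are private information?*

### 1.1 Our Contribution

We call a lottery strategyproof if telling the truth minimizes each agent's expected cost. We require fairness of every outcome of the lottery. Throughout, the bus is faster than walking by an arbitrary factor.

Our first result is a strategyproof lottery that meets the budget in expectation and guarantees the 2-core (Theorem 3.3). If riding is free, it also guarantees justified representation (JR). These are the fairness guarantees that Bullinger et al. obtain without incentive constraints. The lottery treats the sorted endpoints as requests to a cache and builds the stops served by one random cache slot. The probability that an interval receives a stop then depends only on how many *distinct* agents have an endpoint in it. A two-stage variant meets the budget in every outcome and guarantees the $(2+O(1/\sqrt b))$-core (Theorem 3.5).

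Our second result is a matching lower bound. For $\beta<2$ and large budgets, no strategyproof lottery guarantees the $\beta$-core on all instances, even if it only has to meet the budget in expectation (Theorem 4.1). Hence, under either form of the budget constraint, the optimal factor tends to 2 as $b$ grows.

Finally, we consider deterministic strategyproof mechanisms that, like our lotteries, are anonymous and ignore distances. However large the budget, there are instances on which they fail to build the requested stops for a third of the population making the same trip (Theorem 4.2). With $m$ potential stops, they can achieve a factor of $O(\log m)$ (Proposition 4.3).

### 1.2 Related Work

The model and its fairness notions are due to Bullinger et al. (2024). Aziz et al. (2026) extend them to metric spaces, and Bullinger et al. (2026) study investment in the edges of a network. These works take the trips as known. The closest work on incentives is by Fukui et al. (2020) and Chan and Wang (2023), who design strategyproof mechanisms for two stops. To our knowledge, strategyproof approximation of the core has not been studied in this model.

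For agents with one location, percentile mechanisms place any number of facilities truthfully (Sui et al., 2013), and Aziz et al. (2022) combine truthfulness with proportionality for one facility by choosing a random rank. Procaccia and Tennenholtz (2013) and Yan and Chen (2020) study agents with several locations who share one facility. The commuter's lie is a form of free riding, which also underlies the impossibility theorem of Peters (2018) for approval-based committees.

The standard way to randomize along a line is systematic sampling (Madow, 1949), which Avramidis et al. (2026) apply to proportional committees. We replace it by least-recently-used (LRU) paging. This rule, and the fact that it retains the most recently requested distinct pages, are classical (see Sleator and Tarjan, 1985). Our use of Ramsey's theorem to obtain order invariance follows Yao (1981). The mechanism in Proposition 4.3 resembles the dyadic search for heavy hitters (Cormode and Muthukrishnan, 2005).

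## 2 Model

Let $[k]=\{1,\dots,k\}$ and fix $\alpha\in[0,1)$. An instance has a set $N$ of $n$ agents, a set $V\subseteq\mathbb Q$ of $m$ potential stops, and an integer budget $b\ge2$. Agent $i$ has a *type* $(\ell_i,r_i)$, consisting of two *terminals* $\ell_i<r_i$ in $V$. Her cost for a *solution* $S\subseteq V$ is
$$c_i(S)=\min\Big\{r_i-\ell_i,\ \min_{x,y\in S}\big(|\ell_i-x|+\alpha|x-y|+|y-r_i|\big)\Big\}.$$

**Definition 2.1.** Let $\beta\ge1$. A solution $S$ is in the *$\beta$-core* if there are no nonempty $M\subseteq N$ and $T\subseteq V$ such that $|M|\ge\beta|T|n/b$ and $c_i(T)<c_i(S)$ for all $i\in M$. It provides *$\beta$-JR* if there is no such pair with $|T|=2$. We write JR for 1-JR.

Given $N$, $V$, and $b$, a *mechanism* maps each profile of reported types to a distribution over solutions.

**Definition 2.2.** A mechanism is *strategyproof (in expectation)* if, whatever the others report, every agent minimizes her expected cost by reporting her true type. It is *feasible* if $|S|\le b$ always holds, and *feasible in expectation* if $\mathbb E|S|\le b$ at every profile. It *guarantees* a fairness property if every possible outcome has that property for the reported profile.

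A mechanism is *anonymous* if permuting the reports does not change its output distribution. A *distance-free* mechanism identifies $V$ with $[m]$ in increasing order and applies the same rule to every $V$ of size $m$. We call it strategyproof if it is strategyproof for every such $V$.

**Example 2.3.** Let $n=b=3$ and $V=\{0,1,2-\varepsilon,2,3\}$, where $0<\varepsilon<\frac{1-\alpha}{1+\alpha}$. The types are $(0,3)$, $(1,3)$, and $(2,3)$. The algorithm of Bullinger et al. selects the second, fourth, and sixth terminal, so it builds $\{1,3\}$, and agent 3 has cost 1. If she reports $(2-\varepsilon,2)$, it builds $\{1,2,3\}$, and her cost drops to $\alpha$.

Suppose that we instead toss a coin between the even and the odd ranks. The odd ranks give $\{0,2,3\}$ if she is truthful and $\{0,2-\varepsilon,3\}$ if she lies. Lying lowers her expected cost from $(1+\alpha)/2$ to $\alpha+(1+\alpha)\varepsilon/2$. ◁

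It will be convenient to account for the two ends of a trip separately. Let $\kappa=\frac{1+\alpha}{1-\alpha}\ge1$, and define
$$f_\ell(x)=\max\{x-\ell,\ \kappa(\ell-x)\},\qquad g_r(y)=\max\{r-y,\ \kappa(y-r)\}.$$
We write $f_\ell(S)$ and $g_r(S)$ for the minima over $S$, with $\min\emptyset=\infty$.

**Lemma 2.4.** An agent $i$ of type $(\ell,r)$ has cost
$$c_i(S)=\alpha(r-\ell)+(1-\alpha)\min\{r-\ell,\ f_\ell(S)+g_r(S)\}.$$

*Proof.* For all $x$ and $y$,
$$\alpha(r-\ell)+(1-\alpha)\big(f_\ell(x)+g_r(y)\big)=|\ell-x|+\alpha(y-x)+|y-r|.$$
If $x\le y$, this is the cost of the route via $x$ and $y$. If $x>y$, both this expression and the cost of that route are at least $r-\ell+(1-\alpha)(x-y)$, so neither beats walking. ∎

**Corollary 2.5.** If $c_i(T)<c_i(S)$, then there are a stop $v\in T$ and a terminal $z$ of $i$ such that the closed interval between $z$ and $v$ contains no stop of $S$.

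*Proof.* Some $v\in T$ satisfies $f_{\ell_i}(v)<f_{\ell_i}(S)$ or $g_{r_i}(v)<g_{r_i}(S)$. Both functions increase as one moves away from the respective terminal. ∎

For an interval $I$, let $\nu(I)$ be the number of agents who report at least one terminal in $I$. We say that $S$ *hits* $I$ if $S\cap I\neq\emptyset$. The next lemma isolates the fairness argument of Bullinger et al., counting agents in place of terminals. Its proof is in Appendix A.

**Lemma 2.6.** Let $\beta\ge2$. If $S$ hits every interval $I$ with $\nu(I)\ge\beta n/b$, then $S$ is in the $\beta$-core. If $\alpha=0$, it also provides $(\beta/2)$-JR.

## 3 Truthful Lotteries

We start with a sufficient condition for strategyproofness. Its monotonicity requirement rules out gains from being counted twice. Its convexity requirement handles the option of walking, which links the two ends of a trip.

**Lemma 3.1.** Let $\varphi$ be nonincreasing and convex. Suppose that, for every profile and every interval $I$, the outcome of a mechanism satisfies
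$$\Pr[S\cap I=\emptyset]=\varphi(\nu(I)).$$
Then the mechanism is strategyproof in expectation.

*Proof.* Fix an agent $i$ of true type $(\ell,r)$ and the reports of the others. Let $D=r-\ell$. For $t\in[0,D]$, define
$$I_t=\{x:f_\ell(x)\le t\}=[\ell-t/\kappa,\ \ell+t],$$
$$J_t=\{y:g_r(y)\le D-t\}=[\ell+t,\ r+(D-t)/\kappa].$$
A solution $S$ hits both intervals if and only if $f_\ell(S)\le t\le D-g_r(S)$. Hence, by Lemma 2.4,
$$\mathbb E[c_i(S)]=D-(1-\alpha)\int_0^D\Pr[S\text{ hits both }I_t\text{ and }J_t]\,dt.$$
We show that the truthful report maximizes the integrand for each $t$.

The two intervals share an endpoint, so their union is an interval. By inclusion–exclusion, the integrand equals
$$1-\varphi(\nu(I_t))-\varphi(\nu(J_t))+\varphi(\nu(I_t\cup J_t)).$$
Let $a$, $a'$, and $k$ count the agents other than $i$ with a reported terminal in $I_t$, $J_t$, and $I_t\cup J_t$, respectively. Since $\ell\in I_t$ and $r\in J_t$, the truthful report gives
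$$1-\varphi(a+1)-\varphi(a'+1)+\varphi(k+1).\tag{1}$$

If $i$ reports a type with a terminal in $I_t\cup J_t$, the last term is unchanged, and the other two arguments of $\varphi$ can only decrease. The integrand is then at most (1).

Otherwise, the integrand is $1-\varphi(a)-\varphi(a')+\varphi(k)$. Let $\Delta(j)=\varphi(j)-\varphi(j+1)$. Then (1) exceeds the integrand by $\Delta(a)+\Delta(a')-\Delta(k)$. This is nonnegative, because $k\ge a$ and $\Delta$ is nonnegative and nonincreasing. ∎

### 3.1 Meeting the Budget in Expectation

Each agent *owns* two *tokens*, one at each reported terminal. We sort the $2n$ tokens by location, breaking ties first by the owner's type and then by her index. Up to renaming owners, this list is invariant under permuting the reports. A *run* is a set of consecutive tokens. In particular, the tokens located in an interval form a run.

Algorithm 1 distributes the tokens among $q$ sets, which we call *plans*. It is LRU paging with agents as pages and plans as cache slots. To *build* a set of tokens is to build a stop at each of their locations.

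> **Algorithm 1: $\mathrm{LRU}(q)$**
>
> Put $q$ empty plans in a queue. For each token, from left to right:
>
> 1. If the token most recently added to some plan has the same owner, choose that plan. Otherwise, choose the plan at the front of the queue.
> 2. Add the token to the chosen plan, and move that plan to the back of the queue.

**Lemma 3.2.** The plans of $\mathrm{LRU}(q)$ have the following properties.

(a) A run with $k$ distinct owners meets exactly $\min\{k,q\}$ plans.

(b) A run of $s$ tokens contains at most $2\lceil s/q\rceil$ tokens of each plan.

*Proof.* We claim that, in a run with at most $q$ owners, two tokens are in the same plan if and only if they have the same owner. We use induction on the length of the run. Let $i$ own its last token.

If the other token of $i$ occurs earlier in the run, then by induction its plan has received no token since. Step 1 therefore chooses this plan again.

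Otherwise, the earlier tokens of the run have fewer than $q$ owners, so they occupy fewer than $q$ plans. These plans are at the back of the queue, and none of them ends with a token of $i$. Thus Step 1 chooses none of them. This proves the claim.

The claim gives (a) for $k\le q$. A run with more owners contains a run with exactly $q$ owners, which already meets all plans. For (b), split the run into $\lceil s/q\rceil$ runs of at most $q$ tokens. By the claim, each contains at most two tokens of any plan. ∎

**Theorem 3.3.** Let $\alpha\in[0,1)$ and $q=\lceil2n/b\rceil$. Building a uniformly random plan of $\mathrm{LRU}(q)$ is strategyproof in expectation, is feasible in expectation, and guarantees the 2-core. If $\alpha=0$, it also guarantees JR. The mechanism is anonymous and distance-free, and runs in polynomial time.

*Proof.* Let $\varphi_q(k)=\max\{0,1-k/q\}$. By Lemma 3.2(a), every interval $I$ is missed with probability $\varphi_q(\nu(I))$. This function is nonincreasing and convex, so Lemma 3.1 gives strategyproofness.

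If $\nu(I)\ge2n/b$, then $\nu(I)\ge q$, and every plan hits $I$. Lemma 2.6 gives the fairness guarantees. Since the plans partition the tokens, $\mathbb E|S|\le2n/q\le b$. The remaining properties hold by construction. ∎

The mechanism does not use $\alpha$, so it remains strategyproof if agents have different, private values of $\alpha$.

**Example 3.4.** In Example 2.3, we have $q=2$, and the plans build $\{0,2,3\}$ and $\{1,3\}$. If agent 3 lies as before, her two tokens enter the same plan. The plans now build $\{0,2-\varepsilon,2,3\}$ and $\{1,3\}$, so she gains nothing. ◁

### 3.2 Meeting the Budget in Every Outcome

The example shows that a plan may exceed the budget. Discarding such plans would change the probabilities on which Lemma 3.1 relies. Instead, we build a few stops common to all plans. The plans can then be cut at these stops and reassembled with nearly equal sizes.

**Theorem 3.5.** Let $\alpha\in[0,1)$, $K=\lceil\sqrt{b/2}\,\rceil$, and $b^*=\max\{\lfloor b/2\rfloor,\ b-8K\}$. There is a feasible, anonymous, distance-free, polynomial-time mechanism that is strategyproof in expectation and guarantees the $(2b/b^*)$-core. If $\alpha=0$, it also guarantees $(b/b^*)$-JR.

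The factor $2b/b^*$ is $2+O(1/\sqrt b)$, and it is at most 4 for every even $b$.

*Proof.* If $b\ge2n$, we build all reported terminals. Otherwise, let $q=\lceil2n/b^*\rceil$.

If $b^*=\lfloor b/2\rfloor$, we build a random plan of $\mathrm{LRU}(q)$. By Lemma 3.2(b), it has at most $2\lceil2n/q\rceil\le2b^*\le b$ tokens. The other claims follow as in Theorem 3.3. From now on, assume that $b^*=b-8K$.

Choose a uniformly random plan $E$ of $\mathrm{LRU}(Kq)$. As $b\le2K^2$, Lemma 3.2(b) gives
$$|E|\le2\lceil b/K\rceil\le4K.$$
Call the maximal runs that avoid $E$ *blocks*. By Lemma 3.2(a), a block has fewer than $Kq$ owners, and hence fewer than $2Kq$ tokens.

Next, run $\mathrm{LRU}(q)$ on the full list of tokens. Its plans split each block into $q$ possibly empty *pieces*. By Lemma 3.2(b), each piece has at most $4K$ tokens.

Start with empty sets $R_1,\dots,R_q$ and process the blocks in turn. For each block, give one piece to each set, matching the sets in increasing order of size with the pieces in decreasing order of size. The sizes of the sets never differ by more than $4K$. Indeed, suppose that sets of sizes $a\le a'$ receive pieces of sizes $p\ge p'$. Their new difference is $(a'-a)-(p-p')$, which by induction is a difference of two numbers in $[0,4K]$.

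The mechanism builds $E\cup R_j$ for a uniformly random $j\in[q]$. The smallest of the sets $R_j$ has at most $2n/q\le b^*$ tokens, so
$$|E\cup R_j|\le4K+(b^*+4K)=b.$$

Finally, consider an interval $I$ with $\nu(I)=k$. Its tokens avoid $E$ with probability $\varphi_{Kq}(k)$. If they do, they lie in a single block. Within that block we have only permuted the pieces, so exactly $\min\{k,q\}$ of the sets $R_j$ contain one of these tokens. Therefore,
$$\Pr[S\cap I=\emptyset]=\varphi_{Kq}(k)\,\varphi_q(k).$$
A product of nonnegative, nonincreasing, convex functions is nonincreasing and convex, so Lemma 3.1 applies. The product vanishes for integers $k\ge2n/b^*$, so Lemma 2.6 applies with $\beta=2b/b^*$. The remaining properties hold by construction. ∎

## 4 Limitations

### 4.1 Optimality of the Factor 2

Our lotteries pay for both ends of every trip, even if one end matters much less than the other. We now show that this is necessary. Once the important end of a trip is secured by other travelers, an agent can claim to care only about the other end. A truthful mechanism must then serve that end as well.

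**Theorem 4.1.** Let $\alpha\in[0,1)$ and $1\le\beta<2$. For every sufficiently large $b$, there are $N$ and $V$ such that no mechanism is strategyproof in expectation, is feasible in expectation, and guarantees the $\beta$-core.

*Proof.* Fix an integer $L\ge3$ with $(2-1/L)(1-2/L)>\beta$. Let
$$n=\lfloor(L-2)b/\beta\rfloor,\qquad J=\lfloor n/L^2\rfloor-1.$$
Since $\beta n/b\le L-2$, a solution is outside the $\beta$-core whenever at least $(L-2)|T|$ agents strictly prefer some nonempty $T$.

*The instance.* For $j\in[J]$ and $x,y\in[L]$, define
$$\lambda_j=(2L)^j,\qquad u_{jx}=-3Lx\lambda_j,\qquad v_{jy}=y\lambda_j.$$
The set $V$ consists of $0$, $1$, the *origins* $u_{jx}$, and the *destinations* $v_{jy}$. The distance from $u_{jx}$ to any other point of $V$ is at least $3L\lambda_j/2$. For $v_{jy}$, it is at least $\lambda_j/2$.

There are $J$ groups of $L^2$ agents. Agent $(x,y)$ of group $j$ has type $(u_{jx},v_{jy})$. The remaining agents, of whom there are at least $L^2$, always report $(0,1)$.

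We consider profiles in which every group is in a *state* $(y,s)$, with $y\in[L]$ and $0\le s\le L$. In this state, agents $(1,y),\dots,(s,y)$ of group $j$ report $(0,v_{jy})$, and its other members report truthfully. The states $(y,0)$ all coincide, and we call this the truthful state.

*Consequences of fairness.* Fix a strategyproof mechanism that guarantees the $\beta$-core. At each of our profiles, every possible outcome $S$ has the following properties.

**(i)** *The stop $0$ is built.* Otherwise, at least $L^2$ agents strictly prefer $\{0,1\}$.

**(ii)** *Fewer than $L$ groups have an unbuilt origin.* Otherwise, let $T$ consist of $0$ and one unbuilt origin from each of $L$ groups. At least $L-1$ agents report each chosen origin $u_{jx}$. For these agents, the minimum in Lemma 2.4 is at least $3L\lambda_j/2$ under $S$ and at most $L\lambda_j$ under $T$. Thus at least $L(L-1)\ge(L-2)(L+1)$ agents strictly prefer $T$.

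**(iii)** *Fewer than $L$ groups $j$ are in a state $(y,L)$ with $v_{jy}$ unbuilt.* Otherwise, let $T$ consist of $0$ and $L$ such destinations. The $L^2$ agents who report a trip from $0$ to one of them strictly prefer $T$.

*A random profile.* Choose the states of the groups independently. Each of the $L^2$ states with $s\ge1$ has probability $L^{-3}$, and the truthful state has probability $1-1/L$. Over this choice and the randomness of the mechanism, define
$$A_j(y,s)=\Pr[\text{group }j\text{ has an unbuilt origin}\mid j\text{ is in state }(y,s)],$$
$$B_j(y,s)=\mathbb E\big[g_{v_{jy}}(S)/\lambda_j\mid j\text{ is in state }(y,s)\big].$$
By (i), the quantity $g_{v_{jy}}(S)/\lambda_j$ lies in $[1/2,L]$ if $v_{jy}$ is unbuilt, and it is 0 otherwise. Taking expectations in (ii) and (iii) therefore gives
$$\sum_{j,y}\sum_{s=1}^LA_j(y,s)\le L^4,\qquad\sum_{j,y}B_j(y,L)\le L^5.\tag{2}$$

*Consequences of strategyproofness.* For $s\ge1$, consider agent $(s,y)$ of group $j$, and write $(u,v)$ for her type. By (i), $f_u(S)\le-u$ and $g_v(S)\le v$. By Lemma 2.4, her cost is thus an increasing affine function of $f_u(S)+g_v(S)$. Moreover, $0\le f_u(S)\le3L^2\lambda_j$, and $f_u(S)=0$ if $u$ is built.

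She is truthful in state $(y,s-1)$, and she can produce state $(y,s)$ by lying. The other groups have the same conditional distribution in both states. Strategyproofness therefore implies
$$B_j(y,s-1)\le B_j(y,s)+3L^2A_j(y,s).$$
Summing over $s$, $y$, and $j$ and using (2), we obtain
$$\sum_{j,y}B_j(y,0)\le L^5+3L^6\le4L^6.$$

*Counting stops.* Given that group $j$ is truthful, $v_{jy}$ is unbuilt with probability at most $2B_j(y,0)$. The expected number of built destinations is thus at least $(1-1/L)JL-8L^6$. By (ii), at least $JL-L^2$ origins are always built. Hence,
$$\mathbb E|S|\ge\Big(2-\frac1L\Big)JL-9L^6=\Big(2-\frac1L\Big)\Big(1-\frac2L\Big)\frac b\beta-O(1),$$
where the error term is bounded independently of $b$. For large $b$, this exceeds $b$. So the expected number of stops exceeds the budget at some profile. ∎

### 4.2 Deterministic Mechanisms

For agents with one location, a percentile mechanism can hit every interval containing $n/b$ agents. It is deterministic, anonymous, distance-free, and strategyproof. With two terminals per agent, these four properties rule out every constant approximation.

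**Theorem 4.2.** For every $\alpha\in[0,1)$ and every $b$, there are $n$ and $m$ such that no deterministic, feasible, anonymous, distance-free, strategyproof mechanism has the following property:

$(*)$ If at least $n/3$ agents report the same type, both of its terminals are built.

In particular, no such mechanism guarantees $\beta$-JR or the $\beta$-core for any $\beta\le b/6$.

For comparison, both fairness requirements are vacuous when $\beta>b/2$.

*Proof.* If $(*)$ fails, at least $n/3$ agents strictly prefer their own two terminals to the outcome. Hence the last statement follows from the first.

For an integer $t$, define $k_0=2$ and $k_{i+1}=k_i+2\lceil\sqrt{k_it}\,\rceil$. By induction, $k_i=o(t)$ for each fixed $i$. Fix a multiple $t$ of 4 with $k_{2b}\le t/4$, and let $h=\frac12\binom t2$ and $n=3h$. We will choose $m$ below.

Suppose that a mechanism as in the statement satisfies $(*)$, and identify $V$ with $[m]$. In all profiles below, $h$ fixed agents report $(1,m)$, so the stops $1$ and $m$ are always built. Call an interval *empty* if it contains no built stop.

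**Claim.** *If $I$ is empty and some agents who each report a terminal in $I$ change their reports, then $I$ remains empty.*

The agents can change their reports one at a time, so it suffices to consider one agent. Regard her original report as her true type, and suppose that her new report causes $v\in I$ to be built. Among her terminals in $I$, let $z$ be one closest to $v$. The closed interval $I'\subseteq I$ between $z$ and $v$ contains neither her other terminal nor $1$ nor $m$.

As the mechanism is distance-free, we may choose the coordinates of the potential stops. Place those left of $I'$ within $\delta$ of $-1$, those in $I'$ within $\delta$ of $0$, and those right of $I'$ within $\delta$ of $1$. If she is truthful, she must walk at least $1-2\delta$. If she lies, she can ride between $v$ and the first or last stop, for a total cost of $\alpha+O(\delta)$. For small $\delta$, this contradicts strategyproofness and proves the claim.

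*Order invariance.* Index the other $2h$ agents by the two-element subsets of $[t]$. For a sequence $x=(x_1<\dots<x_t)$ in $\{2,\dots,m-1\}$, let $\theta(x)$ be the profile in which agent $\{a,a'\}$ reports the terminals $x_a$ and $x_{a'}$. Let $H(x)$ be the set of $j\in[t-1]$ for which $[x_j,x_{j+1}]$ is hit at $\theta(x)$. Each stop lies in at most two of these intervals, so $|H(x)|\le2b$.

By Ramsey's theorem (1930), any coloring of the $t$-subsets of a sufficiently large set with $2^{t-1}$ colors is constant on the $t$-subsets of some set of size $2t$. For $m$ large enough in terms of $t$, there is thus a set $X$ of size $2t$ such that $H(x)$ is the same set $H$ for all sequences $x$ in $X$.

At least $\binom t2-\binom{t/2}2\ge h$ agents have a terminal in $[x_{t/4+1},x_{3t/4}]$. If this interval were empty, it would remain so after all of them reported its two endpoints, contradicting $(*)$. So $H$ contains an index $j_0$ with $t/4<j_0<3t/4$.

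*An isolated cluster of stops.* Start with the window $[p,p']=[j_0,j_0+1]$. Given a window of $k=p'-p+1$ indices, let $w=\lceil\sqrt{kt}\,\rceil$. If $H$ meets $[p-w,p-1]\cup[p',p'+w-1]$, replace the window by $[p-w,p'+w]$ and repeat.

Each replacement increases $|H\cap[p,p'-1]|$, so there are fewer than $2b$ replacements. Since $k_{2b}\le t/4$, all indices considered lie in $[t]$. When the process ends, the following holds at $\theta(x)$ for every sequence $x$ in $X$:
$$[x_p,x_{p'}]\text{ is hit, while }[x_{p-w},x_p]\text{ and }[x_{p'},x_{p'+w}]\text{ are empty.}\tag{3}$$

*Duplicating the cluster.* Choose sequences $x,x'$ in $X$ that agree outside $[p,p']$ and satisfy $x_{p'}<x'_p$. Let $A$ be the set of agents with an index in $[p,p']$. Then $\theta(x)$ and $\theta(x')$ differ only on $A$, and $|A|\le kt\le w^2$. Exactly $w^2$ agents have one index in $[p-w,p-1]$ and the other in $[p'+1,p'+w]$. Let $B$ consist of $|A|$ of them.

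Obtain a profile $\eta$ from $\theta(x)$ by letting $B$ report the types that $A$ has in $\theta(x')$. By (3) and the claim, $[x_{p'},x_{p'+w}]$ is empty at $\eta$.

Likewise, obtain $\eta'$ from $\theta(x')$ by letting $B$ report the types that $A$ has in $\theta(x)$. Then $[x_{p-w},x'_p]$ is empty at $\eta'$.

By anonymity, $\eta$ and $\eta'$ have the same outcome. Since $x_{p'}<x'_p$, the whole interval $U=[x_{p-w},x_{p'+w}]$ is empty at $\eta$. At this profile, every member of $B$ reports a terminal in $U$. By the claim, $U$ remains empty when they return to their reports in $\theta(x)$. This contradicts (3). ∎

The proof needs many potential stops. The next result, proved in Appendix A, shows that this is unavoidable.

**Proposition 4.3.** For every $\alpha\in[0,1)$, there is a deterministic, feasible, anonymous, distance-free, strategyproof mechanism that guarantees the $2\lceil\log_2(m+1)\rceil$-core.

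## 5 Conclusion

We have determined how well strategyproof lotteries can approximate the core of the bus stop problem as the budget grows. The answer is 2, and it is attained by counting each agent once in every interval.

Several questions remain. With a strict budget, we do not know whether the $O(1/\sqrt b)$ loss can be removed, or whether exact JR is attainable for $\alpha=0$. Our deterministic impossibility leaves open mechanisms that use distances or the agents' identities. Finally, our incentive guarantees concern single agents who minimize expected travel time. It would be interesting to know what is possible against coalitions or risk-averse agents.

## Appendix A: Deferred Proofs

*Proof of Lemma 2.6.* Suppose that all members of a nonempty set $M$ strictly prefer $T$ to $S$. For $v\in T\setminus S$, let $G_v$ be the maximal interval that contains $v$ and avoids $S$. By assumption, $\nu(G_v)<\beta n/b$. By Corollary 2.5, every member of $M$ has a terminal in some $G_v$. Hence $|M|<\beta|T|n/b$, and $S$ is in the $\beta$-core.

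Now suppose in addition that $\alpha=0$, $|M|\ge\beta n/b$, and $T=\{x,y\}$ with $x<y$. Every $i\in M$ does better under $T$ than by walking, so $c_i(T)=|\ell_i-x|+|r_i-y|$. The interval spanned by the left terminals of $M$ contains a stop $s\in S$, and the interval spanned by the right terminals contains a stop $s'\in S$.

Choose $i\in M$ such that $s$ lies weakly between $\ell_i$ and $x$. Then
$$|\ell_i-s|+|s-x|+|r_i-y|=c_i(T)<c_i(S)\le|\ell_i-s|+|r_i-s'|.$$
By the triangle inequality, $|s-x|<|s'-y|$. The same argument for the right terminals gives $|s'-y|<|s-x|$, a contradiction. ∎

*Proof of Proposition 4.3.* Fix a binary search tree on $V$ with $d=\lceil\log_2(m+1)\rceil$ levels, depending only on the order of $V$. Let $I_v$ be the interval spanned by the subtree rooted at $v$. The mechanism builds $v$ if and only if $\nu(I_v)\ge2dn/b$.

The intervals on one level are disjoint, so their values of $\nu$ sum to at most $2n$. Each level thus contributes at most $b/d$ stops, and the mechanism is feasible.

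If an interval $I$ meets $V$, the highest vertex $w\in I\cap V$ satisfies $I\cap V\subseteq I_w$. Hence $w$ is built whenever $\nu(I)\ge2dn/b$. By Lemma 2.6, the outcome is in the $2d$-core.

Finally, suppose that $v$ is built when agent $i$ lies. Let $z$ be either of her true terminals, and let $w$ be the highest vertex in the closed interval between $z$ and $v$. Then $I_w$ contains both $I_v$ and $z$. So $\nu(I_w)$ under her truthful report is at least $\nu(I_v)$ under her lie, and $w$ is built when she is truthful. By Corollary 2.5, the lie does not lower her cost. ∎
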